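# When One Proximal Pass Gives Exact Robust Solutions: A Short Proof and the Sharp Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Zhang (2024, Theorem 1) state that, for a linear objective on the simplex with ellipsoidal uncertainty, proximal point iterates started at the most robust solution are themselves robust solutions. Their hypothesis on the ellipsoid is $\Sigma^{-1}e\ge0$. **That statement is false, so it cannot be proved as written.** We give a three-variable counterexample that can be checked by hand, and a four-variable example in which every iterate from the second on is strictly dominated. We then prove the full conclusion for every matrix for which it is true. It holds for all costs and step sizes if and only if $\Sigma_I^{-1}e\ge0$ for every principal submatrix $\Sigma_I$. The proof shows that a Lagrange multiplier is nondecreasing and then subtracts two optimality conditions. Under the original hypothesis, we also give an exactness test and an error bound for each individual run.

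## 1 Introduction

The radius of an uncertainty set determines how much nominal performance is given up for protection. Comparing many radii ordinarily means solving many robust problems. Hao and Zhang (2024) propose to compute only the most robust solution and to run the proximal point method (PPM) on the nominal problem from there. Their main theorem asserts that, on the simplex, each iterate solves the robust problem at a prescribed radius.

Their argument passes from robust solutions to mean-variance solutions, then to a central path, and finally to proximal iterates. The last step invokes a theorem on generalized proximal methods (see Iusem, Svaiter and da Cruz Neto, 1999). That theorem requires the gradient of the distance-generating function to blow up at the boundary, which is Assumption A2 in Hao and Zhang. It is applied to $\langle x,\Sigma x\rangle$, whose gradient is bounded on the simplex. Section 5 shows that this gap cannot be filled.

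We identify the necessary and sufficient hypothesis and give a direct proof under it. The proof needs no theory of Bregman distances or proximal methods. Its tools are the first-order condition on the simplex and one step of block elimination.

The closest earlier result is Theorem 3.2 of González-Sanz, Nutz and Riveros Valdevenito (2024). It characterizes the polytopes on which quadratic regularization paths never leave a face. Our hypothesis is their condition (H2) for the simplex with the $\Sigma$ inner product, and their interiority condition (H1) is not needed here. Extending an affine piece of the path back to parameter zero is a device from their Lemma 3.4, which we apply to the multiplier. Principal-submatrix conditions of this kind go back to Cottle's (1972) study of monotone parametric complementarity problems, and the affine pieces are the critical lines of Markowitz (1956).

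A sequel by Hao and Zhang (2025), cited here from memory, gives approximation bounds and exactness under a face-monotonicity assumption. We therefore claim no novelty for the nested-support case of Theorem 2. The contributions here are the counterexamples, the exact characterization for proximal iterates, and its short proof.

## 2 Problem Setting and Main Idea

### 2.1 Notations

The all-ones vector of any dimension is $e$, and $\Delta^n=\{x\ge0:\langle e,x\rangle=1\}$. Vector inequalities are coordinatewise. Subscripts $i,j$ denote coordinates, and $k,\ell$ count iterations.

The matrix $\Sigma$ is symmetric positive definite, and $\|x\|_\Sigma^2=\langle x,\Sigma x\rangle$. Its submatrix with rows $I$ and columns $J$ is $\Sigma_{IJ}$. We put $\Sigma_I=\Sigma_{II}$ and $\Sigma_I^{-1}=(\Sigma_I)^{-1}$.

We write $u\equiv v$ when $u-v$ is a multiple of $e$.

### 2.2 Problem Setting

For a nominal cost $a\in\mathbb R^n$ and a radius $\alpha>0$, the Pareto efficient robust solution is
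$$x_{\rm PE}(\alpha)=\arg\min_{x\in\Delta^n}\ \max_{\|\Sigma^{-1/2}\xi\|_2\le\alpha}\langle a+\xi,x\rangle .$$
The most robust solution is $x_{\rm R}=\lim_{\alpha\to\infty}x_{\rm PE}(\alpha)$. As in Hao and Zhang's proof, this is the minimum-variance point of $\Delta^n$ (Lemma 2).

Given $\lambda_k>0$, the proximal sequence is
$$x_0=x_{\rm R},\qquad x_{k+1}=\arg\min_{x\in\Delta^n}\ \langle a,x\rangle+\lambda_k\|x-x_k\|_\Sigma^2 .$$
Let $\omega_k=(\sum_{\ell<k}\lambda_\ell^{-1})^{-1}$. Let $\alpha(\omega)$ be any radius for which $\langle a,x\rangle+\alpha(\omega)\|x\|_\Sigma$ and $\langle a,x\rangle+\omega\|x\|_\Sigma^2$ have the same minimizer on $\Delta^n$. Hao and Zhang assert that $\Sigma^{-1}e\ge0$ implies
$$x_k=x_{\rm PE}(\alpha(\omega_k))\qquad(k=1,2,\dots).\tag{E}$$
Their standing assumption $\sum_k\lambda_k^{-1}=\infty$ holds in all our counterexamples and is not needed in our positive results.

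### 2.3 Main Idea

Subtract the optimality conditions at two points of the robust path. The result is the optimality condition for a proximal step from the first point to the second, provided the difference of the multipliers is nonnegative. So it suffices to show that the multiplier is nondecreasing.

The multiplier is piecewise affine. The right hypothesis says that each piece, extended back to parameter zero, is nonpositive there. An affine function that starts nonpositive and is later nonnegative cannot decrease.

## 3 Technical Preliminaries

The two lemmas in this section are standard. Appendix A contains their proofs.

### 3.1 Optimality Conditions for the Path and the Iterates

**Lemma 1 (Optimality on the Simplex).** *Let $F$ be convex and differentiable near $\Delta^n$. A point $x\in\Delta^n$ minimizes $F$ on $\Delta^n$ if and only if $\nabla F(x)\equiv s$ for some $s\ge0$ with $\langle s,x\rangle=0$. The only possible such $s$ is $\nabla F(x)-(\min_i\partial_iF(x))e$.*

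For $t\ge0$, let
$$x(t)=\arg\min_{x\in\Delta^n}\ t\langle a,x\rangle+\tfrac12\|x\|_\Sigma^2 .$$
By strict convexity and Lemma 1, this point and its multiplier $s(t)$ form the unique solution of
$$\Sigma x+ta\equiv s,\qquad x\in\Delta^n,\qquad s\ge0,\qquad\langle s,x\rangle=0.\tag{1}$$

Put $t_0=0$ and $t_k=1/(2\omega_k)$, so that $t_{k+1}-t_k=1/(2\lambda_k)$. In the same way, $x_{k+1}$ is the unique point of $\Delta^n$ that admits a vector $r_{k+1}$ with
$$\Sigma(x_{k+1}-x_k)+(t_{k+1}-t_k)a\equiv r_{k+1},\qquad r_{k+1}\ge0,\qquad\langle r_{k+1},x_{k+1}\rangle=0.\tag{2}$$

### 3.2 Correspondence between Robust Solutions and the Path

**Lemma 2 (Change of Parameter).** *For $\alpha>0$, the point $x_{\rm PE}(\alpha)$ is the unique minimizer of $\langle a,x\rangle+\alpha\|x\|_\Sigma$ on $\Delta^n$. Moreover, $x(t)=x_{\rm PE}(\|x(t)\|_\Sigma/t)$ for $t>0$, and $x(0)=x_{\rm R}$.*

Thus $\alpha(\omega_k)$ exists, and every choice of it gives $x_{\rm PE}(\alpha(\omega_k))=x(t_k)$. Statement (E) therefore says exactly that $x_k=x(t_k)$.

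## 4 Theory: When the Proximal Trajectory Consists of Robust Solutions

### 4.1 Exact Result: The Sharp Condition on the Ellipsoid

**Theorem 1 (Characterization of Exactness).** *For a positive definite $\Sigma$, statement (E) holds for every cost $a$ and every positive sequence $\{\lambda_k\}$ if and only if*
$$\Sigma_I^{-1}e\ge0\quad\text{for every nonempty }I\subseteq\{1,\dots,n\}.\tag{H}$$

### 4.2 Implication of Theorem 1

In portfolio terms, the original hypothesis says that the unconstrained minimum-variance portfolio has no short position. Condition (H) asks the same of every subset of the assets. Subsets matter because the iterates reach lower-dimensional faces of the simplex. In the following cases the original statement needs no change.

**Corollary 1.** *Suppose $\Sigma^{-1}e\ge0$. Then (E) holds if $n\le2$, or if the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. In particular, it holds for every diagonal $\Sigma$.*

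The proof is in Appendix B.

### 4.3 Proof of Theorem 1

For a nonempty index set $I$, consider the linear equations
$$\Sigma x+ta=s+\nu e,\qquad\langle e,x\rangle=1,\qquad x=0\text{ off }I,\qquad s=0\text{ on }I.$$
They give $x_I=\Sigma_I^{-1}(\nu e-ta_I)$, and the normalization then determines $\nu$. So they have a unique solution $x^I(t),s^I(t)$, which is affine in $t$.

Let $j\notin I$ and $J=I\cup\{j\}$. Setting $t=0$ gives the first formula below. Eliminating $u_I$ from $\Sigma_Ju=e$ gives the second:
$$s^I_j(0)=\frac{\Sigma_{jI}\Sigma_I^{-1}e-1}{\langle e,\Sigma_I^{-1}e\rangle},\qquad(\Sigma_J^{-1}e)_j=\frac{1-\Sigma_{jI}\Sigma_I^{-1}e}{\Sigma_{jj}-\Sigma_{jI}\Sigma_I^{-1}\Sigma_{Ij}}.\tag{3}$$
Both denominators are positive because $\Sigma$ is positive definite. Hence the two quantities have opposite signs.

**Proposition 1 (Monotone Multiplier).** *Under (H), every coordinate of $s(t)$ is nondecreasing on $[0,\infty)$.*

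*Proof.* The set $T_I=\{t\ge0:x^I(t)\ge0,\ s^I(t)\ge0\}$ is a closed interval, possibly empty. On it $(x^I,s^I)$ solves (1), so $s=s^I$ there. These finitely many intervals cover $[0,\infty)$, because $t\in T_I$ when $I$ is the support of $x(t)$. It therefore suffices to treat each $T_I$ that contains some $t>0$. By (3) and (H),
$$s^I(0)\le0\le s^I(t),$$
so the affine map $s^I$ has nonnegative slope. ∎

**Sufficiency of (H).** We have $x_0=x(t_0)$. Suppose $x_k=x(t_k)$, and let $r=s(t_{k+1})-s(t_k)$. Subtracting (1) at $t_k$ from (1) at $t_{k+1}$ gives
$$\Sigma\big(x(t_{k+1})-x_k\big)+(t_{k+1}-t_k)a\equiv r.$$
By Proposition 1, $0\le r\le s(t_{k+1})$, and hence $\langle r,x(t_{k+1})\rangle=0$. Thus $x(t_{k+1})$ satisfies (2), so it equals $x_{k+1}$. This proves (E). ∎

**Necessity of (H).** Suppose $(\Sigma_J^{-1}e)_j<0$ for some $j\in J$. Then $I=J\setminus\{j\}$ is nonempty, since $\Sigma_{jj}>0$. By (3), the number $s^I_j(0)$ is positive and does not depend on $a$.

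Choose $y\in\Delta^n$ with support $I$. Choose a vector $\sigma$ that is zero on $I$ and positive off $I$, with $\sigma_j<s^I_j(0)$. Set $a=\sigma-\Sigma y$. Then $(x^I(1),s^I(1))=(y,\sigma)$, so $s^I_j$ is strictly decreasing. By continuity, $[1,\tau]\subseteq T_I$ for some $\tau>1$.

Take $\lambda_0=1/2$ and $\lambda_k=1/(2\tau-2)$ for $k\ge1$, so that $t_1=1$ and $t_2=\tau$. If (E) held, then (1) and (2) would give $r_2\equiv s^I(\tau)-s^I(1)$. Both sides vanish on the support of $x_2=x^I(\tau)$, so they would be equal. But the right side has a negative $j$th coordinate, contradicting $r_2\ge0$. ∎

### 4.4 Individual Runs under the Original Hypothesis

When (H) fails, a particular run may still be exact. Adding up the conditions (2) decides when this happens.

**Theorem 2 (Exactness Test and Error Bound).** *Assume only $\Sigma^{-1}e\ge0$. For $k\ge1$, put*
$$S_k=r_1+\dots+r_k,\qquad\delta_k=\langle S_k,x_k\rangle-\min_i(S_k)_i .$$
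*Then*
$$\|x_k-x_{\rm PE}(\alpha(\omega_k))\|_\Sigma^2\le\delta_k,$$
*and (E) holds at step $k$ if and only if $\delta_k=0$. In particular, it holds at step $k$ if $\operatorname{supp}x_k\subseteq\operatorname{supp}x_\ell$ for all $1\le\ell\le k$.*

*Proof.* The point $\Sigma^{-1}e/\langle e,\Sigma^{-1}e\rangle$ solves (1) with $t=0$ and $s=0$, so $\Sigma x_0\equiv0$. Summing (2) gives
$$\Sigma x_k+t_ka\equiv S_k.$$
By Lemma 1, $x_k=x(t_k)$ if and only if $\delta_k=0$. With $y=x(t_k)$, we also get
$$\|x_k-y\|_\Sigma^2=\langle S_k-s(t_k),x_k-y\rangle=\langle S_k,x_k-y\rangle-\langle s(t_k),x_k\rangle\le\delta_k .$$
Under the support condition, $\langle r_\ell,x_k\rangle=0$ for $1\le\ell\le k$. So $(x_k,S_k)$ solves (1) at $t_k$. ∎

Thus the original hypothesis always makes the first step exact. The iterates remain exact at least until a coordinate that was zero at some step $\ell\ge1$ becomes positive again.

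## 5 Failure of the Original Statement: Exact Numerical Examples

Both examples use
$$B=\begin{pmatrix}1&2&-2\\2&5&-6\\-2&-6&9\end{pmatrix}.$$
Its leading principal minors all equal $1$, so it is positive definite. Its rows sum to $1$, so $B^{-1}e=e>0$.

### 5.1 The Robust Path Pauses but the Iterates Do Not

Take $\Sigma=B$, $a=(0,-1,6)$ and $\lambda_k=1$, so that $t_k=k/2$. At the vertex $v=(1,0,0)$,
$$\Sigma v+ta\equiv(0,\ 1-t,\ 6t-3).$$
By (1), $x(t)=v$ for $\frac12\le t\le1$. Statement (E) therefore predicts $x_1=x_2=v$.

By (2), a proximal step stays at $v$ only if $v$ minimizes $\langle a,\cdot\rangle$ on $\Delta^3$. It does not, because $(0,1,0)$ has lower cost. **This disproves Theorem 1 of Hao and Zhang (2024).** The actual iterates are $x_1=v$ and $x_2=(\frac34,\frac14,0)$. By Corollary 1, no counterexample has fewer variables.

### 5.2 Iterates That Are Robust for No Radius

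A different choice of radii cannot rescue the statement. Take
$$\Sigma=\begin{pmatrix}B&0\\0&1\end{pmatrix},\qquad a=(1,0,7,0),\qquad\lambda_k=\tfrac52 .$$
Then $\Sigma^{-1}e=e$, $x_0=e/4$ and $t_k=k/5$. The table verifies (2), multiplied by $5$.

| $k$ | $5x_k$ | $5\Sigma x_k$ | $5r_k\equiv5\Sigma(x_k-x_{k-1})+a$ |
|---|---|---|---|
| $1$ | $(2,0,0,3)$ | $(2,4,-4,3)$ | $(0,1,0,0)$ |
| $2$ | $(0,1,0,4)$ | $(2,5,-6,4)$ | $(0,0,4,0)$ |
| $\ge3$ | $(0,1,0,4)$ | $(2,5,-6,4)$ | $(1,0,7,0)$ |

Let $y=(0,\frac16,0,\frac56)$. For every $k\ge2$,
$$\langle a,y\rangle=\langle a,x_k\rangle=0,\qquad\|y\|_\Sigma^2=\tfrac56<\tfrac{21}{25}=\|x_k\|_\Sigma^2 .$$
So $y$ has the same nominal cost as $x_k$ and a strictly smaller worst-case cost at every positive radius. No iterate $x_k$ with $k\ge2$ belongs to $\{x_{\rm PE}(\alpha):\alpha>0\}$.

## Appendix A: Proofs of Results in Section 3

**Proof of Lemma 1.** Put $g=\nabla F(x)$. By convexity, $x$ is optimal if and only if $\langle g,y-x\rangle\ge0$ for all $y\in\Delta^n$, that is, $\langle g,x\rangle=\min_ig_i$. This says that the nonnegative vector $g-(\min_ig_i)e$ is orthogonal to $x$. Any $s\equiv g$ with $s\ge0$ and $\langle s,x\rangle=0$ has smallest coordinate zero, so it equals that vector. ∎

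**Proof of Lemma 2.** By Cauchy–Schwarz, the inner maximum equals $\langle a,x\rangle+\alpha\|x\|_\Sigma$. Distinct points of $\Delta^n$ are not proportional, so the triangle inequality between them is strict. The objective is therefore strictly convex on $\Delta^n$, and its minimizer is unique.

For $\alpha=\|x(t)\|_\Sigma/t$, its gradient at $x(t)$ is $a+\Sigma x(t)/t\equiv s(t)/t$. Lemma 1 gives $x_{\rm PE}(\alpha)=x(t)$.

Finally, comparing objective values with $x(0)$ gives
$$\|x_{\rm PE}(\alpha)\|_\Sigma\le\|x(0)\|_\Sigma+\frac{\max_ia_i-\min_ia_i}{\alpha}.$$
Every limit point as $\alpha\to\infty$ thus minimizes $\|\cdot\|_\Sigma$ on the compact set $\Delta^n$, and so equals $x(0)$. ∎

## Appendix B: Proofs of Results in Section 4

**Proof of Corollary 1.** We verify (H). It holds for the full index set by assumption, and it always holds for singletons. This settles $n\le2$.

Now suppose $Q=\Sigma^{-1}$ has nonpositive off-diagonal entries. Let $I$ be a nonempty proper index set with complement $K$. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Berman and Plemmons, 1994, Chapter 6), so $Q_K^{-1}\ge0$. Block inversion gives $\Sigma_I^{-1}=Q_I-Q_{IK}Q_K^{-1}Q_{KI}$. Since $Q_{IK}\le0$ and $Qe\ge0$,
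$$\Sigma_I^{-1}e=(Qe)_I-Q_{IK}Q_K^{-1}(Qe)_K\ge0 .\qquad∎$$
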